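# Dropout Can Fail to Condense and Can Undo Generalization in the Linear Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Xu observed that dropout condenses neurons even from an initialization in the linear regime, and proposed condensation and flatness as reasons why it generalizes. We show a limit of this mechanism by following the gradient flow of the expected dropout loss for infinite time. We consider two-layer ReLU networks with biases in the large-width limit. The initialization is mirrored, the output layer is frozen or initially much larger than the input layer, and the $n$ inputs lie on a sphere of radius $r\le1$ in dimension $d\ge2$. Firstly, the flow flattens the network but does not condense it. Secondly, its long-run predictor is linear in the labels. Its test error on a two-neuron teacher therefore does not vanish with polynomially many samples, although all global minimizers of the same loss recover that teacher from $O(d)$ samples. Thirdly, the predictor tends to an explicit Voronoi rule as $r\to0$. If $d^5\le n\le e^{o(\sqrt d)}$ and $r$ is small enough in terms of $n$ and $d$, the test error on a linear target of unit norm first falls to $o(1)$ and then rises to at least $1-o(1)$.

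## 1 Introduction

Dropout [1] keeps each hidden neuron with probability $p$ during training. For a two-layer network, averaging over the masks adds a term $R_1$ to the squared loss $R_S$. This term penalizes the output of every neuron on the training data. Zhang and Xu [2] identify it as the main source of the benefits of dropout. For one-dimensional inputs, they prove that $R_1$ can be decreased at interpolating networks that are not condensed. They also prove that the flow of $R_S+R_1$ instantaneously decreases the Hessian trace at an interpolating network that is not stationary. In their experiments, condensation occurs even in the linear regime [3], where ordinary training behaves like a kernel method.

The natural strengthening of these results is that the flow of $R_S+R_1$ eventually leaves the linear regime for a condensed network that generalizes well. We show that this is false in every dimension $d\ge2$. Our examples are wide ReLU networks with a mirrored initialization and a frozen or dominant output layer, trained on inputs from a sphere of radius $r\le1$. Settings 1–3 give the precise assumptions.

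Firstly, we study the weights. The term $R_1$ vanishes on any neuron that is inactive on the data, however large its weights are. Each neuron therefore moves until its kink reaches the boundary of the convex hull of the inputs, and we prove that it stays there forever. The Hessian trace falls by a factor of at least $n/2$, but the orientations remain spread out (Theorem 1).

Secondly, we study the predictor. It is a difference of two diverging sums, so the limiting weights do not determine it. We control the next-order term uniformly in time and show that the long-run predictor is linear in the labels (Theorem 2). This separates the flow from the global minimizers of its own loss, for every $r\le1$ (Theorem 3(i) and Proposition 1).

Thirdly, we compute the predictor as $r\to0$. For sufficiently small $r$, a single trajectory first learns a linear target and then loses it, while still fitting the training data (Theorem 3(ii)).

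## 2 Related Works

The explicit dropout penalty and the capacity it allows are studied in [4]. Mianjy and Arora [5] prove generalization bounds for dropout with the logistic loss while the weights remain near initialization. Chizat, Marion and Yesbay [6] classify large-width limits of dropout under mean-field initialization, for smooth features and bounded time. The closest work is [2]. We follow its regularizer from a large initialization through all changes of activation pattern, and then for infinite time.

Without regularization, wide networks in the linear regime follow the neural tangent kernel (NTK) [3, 7, 8]. Weight decay can end this behavior [9] and lead to condensation [10]. Lyu et al. [9] also give an example in which the late phase harms generalization, because the late-phase bias is unsuited to the target. In our examples the global minimizers recover the target, and the failure lies in the dynamics.

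Wen, Li and Ma [11] construct flattest interpolants that use one neuron per sample, and observe that sharpness-aware training can lose generalization. Liang et al. [12] prove statistical lower bounds for stable minima using neurons localized near the boundary of the data. These theorems concern sets of solutions, whereas ours identify the solution that a flow selects.

We use several known ideas. Mirrored initialization appears in [8]. Lemma 5 is a continuous-time analogue of Meshulam's theorem that iterated projections onto finitely many affine subspaces stay bounded [13]. Our Voronoi weights resemble Sibson's natural-neighbor weights [14], with a different normalization. The dimension argument for Theorem 3(i) is standard for linear methods [15]. The new step is to show that it applies to dropout.

## 3 Preliminary

### 3.1 Network and Loss Function

Let $\sigma(u)=\max(u,0)$ and $f(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot(x,1))$, where $w_j\in\mathbb R^{d+1}$ includes the bias. Fix $p\in(0,1)$ and put $\gamma=(1-p)/p$. By [2, Lemma 1], the expected dropout loss is $R_S+R_1$, where
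$$R_S=\frac1{2n}\sum_i(f(x_i)-y_i)^2,\qquad R_1=\frac{\gamma}{2n}\sum_{i,j}a_j^2\,\sigma(w_j\cdot(x_i,1))^2 .$$
As in [2], we measure sharpness by $\operatorname{Tr}H=\frac1n\sum_i|\nabla f(x_i)|^2$, with the gradient taken in the trained parameters.

### 3.2 Gradient Flow

A gradient flow of $R_S+R_1$ is a locally absolutely continuous path on $[0,\infty)$ that satisfies the gradient equations almost everywhere. The value of $\sigma'(0)$ may be chosen in $[0,1]$ separately for each neuron, input and time. This includes the Clarke subgradient flow, and our results hold for every such path.

## 4 Gradient Flow in the Linear Regime

**Setting 1 (data).** Let $d,n\ge2$ and $r\in(0,1]$. The inputs are $x_i=rz_i$, with $z_i\in\mathbb S^{d-1}$ and $z_i\ne\pm z_k$ for $i\ne k$. The labels $y_i$ are nonzero.

**Setting 2 (mirrored initialization).** Let $\nu$ be the law of $\theta=(\omega/r,b)$, where $\omega$ is uniform in the unit ball and $b$ is independent and uniform on $[-1,1]$. Draw $\theta_1,\theta_2,\dots$ independently from $\nu$. The width is $m=2N$. For $j\le N$, the two neurons $(j,\pm)$ start from $a=\pm\beta_1$ and $w=\beta_2\theta_j$, where $\beta_1,\beta_2>0$ may depend on $N$.

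**Setting 3 (linear regime).** As $N\to\infty$, we have $h:=1/(N\beta_1\beta_2)\to0$. Either both layers are trained and $\zeta:=\beta_2^2/\beta_1^2\to0$, or the output layer is frozen and $\zeta:=0$.

The NTK scale $\beta_1\beta_2=m^{-1/2}$ is included. Using radius $r$ is equivalent to using unit inputs and training the input weights at $r^2$ times the rate of the biases.

Write $v(z)=(rz,1)$ and $v_i=v(z_i)$. Let $V$ have rows $v_i$, and put $G=VV^\top$ and $\chi=G_{ii}=1+r^2$. Define
$$g(\theta)=\sum_i\sigma(v_i\cdot\theta)v_i,\qquad\rho(\theta)=\sum_i\sigma(v_i\cdot\theta).$$
The field $g$ is the gradient of a convex function, so it is monotone.

Let $t$ be the original time multiplied by $\gamma\beta_1^2/n$. Write $a_j^\pm=\pm\beta_1\alpha_j^\pm$ and $w_j^\pm=\beta_2\theta_j^\pm$. Let $f_t(z)$ be the output at $rz$, and put $F=(f_t(z_i))_i$, $\varepsilon=\gamma/N$ and $\mu=(y-F)/\varepsilon$. When both layers are trained, $a^2-|w|^2$ is conserved for each neuron. Thus in both cases of Setting 3,
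$$\dot\theta=-\alpha^2g(\theta)\pm h\alpha V^\top D\mu,\qquad\alpha^2=1+\zeta(|\theta|^2-|\theta(0)|^2),\tag{1}$$
where $D=\operatorname{diag}(\sigma'(v_i\cdot\theta))$. The output is
$$f_t(z)=\frac1{Nh}\sum_{j\le N}\big[\alpha_j^+\sigma(\theta_j^+\cdot v(z))-\alpha_j^-\sigma(\theta_j^-\cdot v(z))\big].\tag{2}$$

The leading part of (1) is the *free flow* $\dot{\bar\theta}=-g(\bar\theta)$, which does not involve the labels. Start it from $\theta\sim\nu$, and put $\bar u_i=v_i\cdot\bar\theta$ and $\bar\rho=\rho(\bar\theta)$. Let $\tau_i=\inf\{t:\bar u_i(t)\le0\}$, and let $\tau$ be the second largest of $\tau_1,\dots,\tau_n$. Finally, let $\Omega_i=\{\tau_i=\infty,\ \tau<\infty\}$ and $\pi_i=\nu(\Omega_i)$.

**Lemma 1 (the free flow).** Under Settings 1–2, there are constants $C,c,\pi_0>0$, independent of $r$, with the following properties.

(i) $\dot{\bar u}_i\le-c\bar\rho$ and $-2n\bar\rho\le\dot{\bar\rho}\le-\bar\rho$. In particular, $\bar\theta(\infty)$ exists.

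(ii) $\bar\theta(t)$ has a density for each finite $t$, and $\nu(\tau>t)\le Ce^{-ct}$.

(iii) The set of $\theta$ that are initially active only at input $i$ has measure at least $\pi_0$ and lies in $\Omega_i$. On $\Omega_i$, the point $\bar\theta(\infty)$ has a density on the hyperplane $v_i^\perp$.

We abbreviate $\limsup_{N\to\infty}\limsup_{t\to\infty}$ by $\operatorname{LIM}$. Time tends to infinity first, so our statements also exclude changes on slower time scales. Theorems 1 and 2 hold almost surely over the initialization.

## 5 The Effect of $R_1$ on Condensation and Flatness

**Theorem 1 (flatness without condensation).** Under Settings 1–3, the following hold.

(i) $\operatorname{LIM}|F-y|=0$ and $\operatorname{LIM}\max_{j,\pm}|\theta_j^\pm(t)-\bar\theta_j(\infty)|=0$, where $\bar\theta_j$ is the free flow from $\theta_j$.

(ii) The fraction of neurons that are active at two or more inputs has $\operatorname{LIM}$ zero, and $\operatorname{LIM}\,\operatorname{Tr}H(t)/\operatorname{Tr}H(0)\le2/n$.

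(iii) Let $q_t(\eta)$ be the largest fraction of neurons whose input weights lie within angle $\eta$ of a common direction. Then $\operatorname{LIM}q_t(\eta)\to0$ as $\eta\to0$.

By (iii), no fixed number of orientations attracts a positive fraction of the neurons.

## 6 The Effect of $R_1$ on Generalization

### 6.1 The Long-Run Predictor

Let $\|\cdot\|$ be the $L^2$ norm for the uniform probability measure on $\mathbb S^{d-1}$. Let $f^{\rm NTK}$ be the minimum-norm interpolant for the initial tangent kernel
$$k(z,z')=\nu\big(\theta\cdot v(z)>0,\ \theta\cdot v(z')>0\big)\;v(z)\cdot v(z').$$

**Theorem 2 (the early and long-run predictors).** Under Settings 1–3, the following hold.

(i) For each $t>0$, we have $F(t)\to y$ as $N\to\infty$. Moreover, $\lim_{t\downarrow0}\lim_{N\to\infty}\|f_t-f^{\rm NTK}\|=0$.

(ii) There are bounded functions $W_1,\dots,W_n$, depending only on the inputs, such that
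$$\operatorname{LIM}\|f_t-f_\infty\|=0,\qquad f_\infty=\sum_iy_iW_i .$$

(iii) As $r\to0$ with $z_1,\dots,z_n$ fixed, $W_i$ converges in $L^2$ to
$$W_i^0(z)=\nu\big(\omega\cdot z>\omega\cdot z_i\ \big|\ \Omega_i^0\big),\qquad\Omega_i^0=\Big\{\omega\cdot z_i>\max_{k\ne i}\omega\cdot z_k,\ \ \omega\cdot z_i+b>0\Big\}.$$

Thus $W_i^0(z)$ is the share of the Voronoi cell of $z_i$ that a new site $z$ would take away. Here a direction $\hat\omega$ in the cell has weight $1+\frac d{d+1}\hat\omega\cdot z_i$. Note that $f_\infty$ does not depend on $p$, so an arbitrarily small fixed dropout rate has the full long-run effect.

### 6.2 Lower Bounds

Draw $z_1,\dots,z_n$ and $e$ independently and uniformly from $\mathbb S^{d-1}$. Let $y_i=f^*(z_i)$, where $f^*$ is one of the two-neuron teachers
$$f^*_{\rm lin}(z)=\sqrt d\;e\cdot z,\qquad f^*_{\rm leak}(z)=\sqrt d\,\big[\sigma(e\cdot z)-\tfrac12\sigma(-e\cdot z)\big].$$
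Setting 1 holds almost surely. Define the early and long-run test errors
$$\mathcal E_0=\mathbb E\|f^{\rm NTK}-f^*\|^2,\qquad\mathcal E_\infty=\mathbb E\|f_\infty-f^*\|^2 .$$
For $f^*_{\rm lin}$, the zero predictor has error $1$.

**Theorem 3 (lower bounds on the test error).**

(i) Let $f^*=f^*_{\rm leak}$. For every $q\ge1$ there are $c_q>0$ and $d_q$ such that $\mathcal E_\infty\ge c_q$ whenever $d\ge d_q$, $n\le d^q$ and $r\in(0,1]$.

(ii) Let $f^*=f^*_{\rm lin}$ and $n\ge d$. Then $\mathcal E_0\le64d^2/\sqrt n$ for every $r\in(0,1]$. There are an absolute constant $C_0$ and a radius $r_0(n,d)>0$ such that
$$\mathcal E_\infty\ge1-C_0\frac{(\log n)^2}{d}\qquad\text{for all }r\le r_0(n,d).$$

(iii) Let $f^*=f^*_{\rm lin}$ and $d=2$. Then $\liminf_{n\to\infty}\liminf_{r\to0}\mathcal E_\infty\ge1/9$, although $\mathcal E_0\to0$.

The global minimizers of the same loss behave as the picture in [2] suggests.

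**Proposition 1 (global minimizers recover the teacher).** For either teacher and $n\ge4d$, the following holds with probability at least $1-2e^{-n/8}$. For all large $m$, every neuron of every global minimizer of $R_S+R_1$ has one of the two orientations of the teacher. These minimizers converge uniformly to $f^*$ as $m\to\infty$.

## 7 Conclusion and Discussion

Under Settings 1–3, $R_1$ produces flatness without condensation. It cannot learn a simple nonlinear teacher to vanishing error from polynomially many samples, and for small $r$ it undoes generalization that the network had already achieved. A theorem that dropout condenses networks from the linear regime must therefore exclude these settings. It cannot follow from properties of the global minimizers alone.

Our results contradict neither the theorems nor the experiments of [2]. They do not cover layers initialized at equal scale, mask noise, or the term $R_2$ that arises at a finite learning rate. The threshold $r_0(n,d)$ is not explicit, and we have not proved the lower bounds in Theorem 3(ii)–(iii) at $r=1$. Theorem 1, Theorem 2(i)–(ii) and Theorem 3(i) do hold at $r=1$.

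## Appendix A. Proofs for Main Paper

Constants $C,c$ may depend on $d$, the $z_i$ and $y$. Constants $C'$ may also depend on $r$. Neither kind depends on $N$ or on the auxiliary parameters $T,B$ below, except that $C_T$ may depend on $T$. The symbol $o(1)$ refers to $N\to\infty$ with everything else fixed, uniformly over neurons and over the times considered. Differential relations hold almost everywhere.

The only property of the sample $(\theta_j)$ that we use is that its empirical law converges weakly to $\nu$, which holds almost surely. Hence averages of bounded, $\nu$-almost everywhere continuous functions converge to their expectations. We write $\operatorname{avg}=N^{-1}\sum_{j\le N}$.

### A.1 Proof for Lemma 1

(i) We have $\dot{\bar u}=-G\sigma(\bar u)$, with $c\le G_{ik}\le2$ and $G_{ii}\ge1$. This gives both inequalities. Since $\bar\rho(0)\le2n$, we get $|\dot{\bar\theta}|\le Ce^{-t}$. The active set at time $t$ is $\{i:\tau_i>t\}$, and it never becomes empty if $\bar\rho(0)>0$. By monotonicity of $g$, the map $\theta\mapsto\bar\theta(t)$ is $1$-Lipschitz for all $t\le\infty$.

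(ii) In the coordinates $(\omega,b)$, the flow is
$$\dot\omega=-r^2\sum_i\sigma(\bar u_i)z_i,\qquad\dot b=-\sum_i\sigma(\bar u_i).\tag{3}$$
This field is Lipschitz uniformly in $r$. So at time $s$, the pair $(\omega,b)$ lies in a fixed ball and has density at most $Ce^{Cs}$.

Suppose that the active set equals $S$ throughout $[s,s+\ell]$, with $|S|\ge2$. Let $\lambda_1>\lambda_2$ be the two largest eigenvalues of the submatrix $G_S$, and let $\phi$ be its unit Perron vector. By the Perron–Frobenius theorem and continuity in $r\in[0,1]$, the gap $\lambda_1-\lambda_2$ and all entries of $\phi$ are at least $c$.

Write $\bar u_S(s)=a\phi+q$ with $q\perp\phi$. Since $\bar u_S(s+\ell)=e^{-\ell G_S}\bar u_S(s)$ is nonnegative,
$$e^{-\lambda_2\ell}|q|\le|\bar u_S(s+\ell)|\le C\,\phi\cdot\bar u_S(s+\ell)\le Ce^{-\lambda_1\ell}.$$
Thus $|\phi_k\bar u_i(s)-\phi_i\bar u_k(s)|\le Ce^{-c\ell}$ for distinct $i,k\in S$. The vectors $(z_i,1)$ and $(z_k,1)$ are independent, so $(\omega,b)(s)$ lies in a slab of width $Ce^{-c\ell}$. This has probability at most $Ce^{Cs-c\ell}$.

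Put $t_l=tL^{l-n}$ for $0\le l\le n$, where $L$ is a large constant. If $\tau>t$, the active sets at these times are nested and have at least two elements, so two consecutive ones agree. A union bound gives
$$\nu(\tau>t)\le C\sum_{l<n}e^{Ct_l-c(L-1)t_l}\le Ce^{-tL^{-n}}.$$

(iii) The set $\{\omega\cdot z_i+b>0>\max_{k\ne i}(\omega\cdot z_k+b)\}$ is open, meets the interior of the support, and does not depend on $r$. By (i), it lies in $\Omega_i$. Let $\Pi_i$ be the orthogonal projection onto $v_i^\perp$. On $\Omega_i\cap\{\tau\le T\}$ we have $\bar\theta(\infty)=\Pi_i\bar\theta(T)$, and $\bar\theta(T)$ has a density. Let $T\to\infty$. ∎

Define a measure on time by
$$M(I)=\int_I\nu(\tau>s)\,ds+\sum_i\nu\big(\tau_i\in I\cap(0,\infty)\big).$$
By Lemma 1, $M$ has no atoms and $M([t,\infty))\le Ce^{-ct}$.

### A.2 The Output of a Mirrored Pair

Put
$$\delta_j=\frac{\theta_j^+-\theta_j^-}{h},\qquad Y_j=\frac{\sigma(V\theta_j^+)-\sigma(V\theta_j^-)}{h}.$$
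By (1),
$$(\alpha_j^+)^2-(\alpha_j^-)^2=\zeta h\,(\theta_j^++\theta_j^-)\cdot\delta_j.\tag{4}$$

**Lemma 2 (variation of a pair).** Let $I$ be an interval of length at most $1$. Suppose that on $I$ the $\theta_j^\pm$ are bounded independently of $N$, that $|\delta_j|\le A$, and that $\int_I|\mu|\le A$, where $A=O(1)$. Then $\sup_I|Y_j|+\int_I|\dot Y_j|\le CA$ for large $N$. Moreover, $F-\operatorname{avg}Y_j$ has supremum and total variation $o(1)$ on $I$.

*Proof.* We have $\alpha^\pm=1+o(1)$ and $|Y|\le C|\delta|$. Equations (1) and (4) give $|\dot\delta|\le C|\delta|+C|\mu|$. Fix an input $i$ and put $u^\pm=v_i\cdot\theta^\pm$. The $i$th coordinate of $h\dot Y$ is
$$\mathbf 1_{u^+>0}\,(\dot u^+-\dot u^-)+(\mathbf 1_{u^+>0}-\mathbf 1_{u^->0})\,\dot u^-.$$
The absolute value of the first term has integral at most $ChA$. The second term vanishes unless $|u^-|\le2hA$.

Since $G$ has positive entries, $\dot u^-\le Ch|\mu|$. The truncation of $u^-$ to $[-2hA,2hA]$ therefore has upward variation at most $ChA$. Its range has length at most $4hA$, so its total variation is also at most $ChA$. This bounds the second term.

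Finally, the pair's term in (2) differs from $Y$ by
$$(\alpha^+-1)Y+h^{-1}(\alpha^+-\alpha^-)\sigma(V\theta^-).$$
The functions $\theta^\pm,\delta,Y$ have bounded supremum and variation. By (1) and (4), the two scalar factors have supremum and variation $O(\zeta)$. ∎

### A.3 Bounded Time

Put $U(t)=\int_0^t|\mu|$. The two lemmas in this subsection hold for every $y\in\mathbb R^n$.

**Lemma 3 (the residual in bounded time).** For every $T>0$, we have $U(T)\le C(1+T)$ for large $N$. On $[0,T]$ we have $\theta_j^\pm=\bar\theta_j+o(1)$ and $|\delta_j(t)|\le CU(t)$. For $0<s<t\le s+1$,
$$\varepsilon\mu(s)\to0,\qquad\limsup_N\int_s^t|\mu|\le C(t-s)+C(1+t)M([s,t]).\tag{5}$$

*Proof.* Fix $B$, and for now consider only times $t\le T$ with $U(t)\le B$.

Since $\theta\cdot g(\theta)\ge0$, we have $\frac d{dt}|\theta|\le Ch(1+|\theta|)|\mu|$. So all weights are bounded and $\alpha=1+o(1)$. Monotonicity of $g$ then gives $\theta_j^\pm=\bar\theta_j+o(1)$. Together with (4), it also gives $\frac d{dt}|\delta_j|\le o(1)|\delta_j|+C|\mu|$, and hence $|\delta_j|\le CU$.

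Fix $I=[s,t]\subset[0,T]$ of length at most $1$. Call a pair *regular* on $I$ if its free pre-activations never vanish on $I$ and both neurons share their signs at the times considered. The irregular fraction is at most $M(I)+o(1)$. A regular pair with activation matrix $D$ satisfies
$$\dot\delta=-V^\top DV\delta+2V^\top D\mu+o(1)(1+|\mu|),\qquad Y=DV\delta.\tag{6}$$
Thus $\dot Y=-DGY+2DGD\mu+o(1)(1+|\mu|)$. If at most one input is active, then $DGY=\chi Y$. The other regular pairs form a fraction at most $\nu(\tau>t)+o(1)$, and $|I|\,\nu(\tau>t)\le M(I)$.

Averaging over pairs, and using Lemma 2 for the irregular ones, gives
$$\dot F=-\chi F+K\mu+R,\qquad\int_I|R|\le CU(t)M(I)+o(1).$$
Here $K=\frac2N\sum_{\rm regular}DGD$. Each summand is positive semidefinite, and the pairs from Lemma 1(iii) show that $K\succeq\pi_0\,\mathrm{Id}$ for large $N$. Since $F=y-\varepsilon\mu$,
$$\varepsilon\tfrac d{dt}|\mu|\le-\pi_0|\mu|+2|y|+|R|.\tag{7}$$

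Integrate (7) over a partition of $[0,T]$ into intervals $I_k=[t_{k-1},t_k]$, using $\varepsilon\mu(0)=y$. With $U$ stopped when it reaches $B$, this gives
$$U(t_l)\le C(1+t_l)+C\sum_{k\le l}U(t_k)M(I_k).$$
Choose the partition so that $CM(I_k)\le1/2$. Since $M$ has total mass at most $C$, the discrete Grönwall inequality gives $U(T)\le C(1+T)$. If $B$ exceeds this bound, the stopping never occurs for large $N$.

Next, apply (7) on $[s-\eta,s]$. The quantity $\varepsilon|\mu|=|y-F|$ is bounded, and its initial value is damped by $e^{-\pi_0\eta/\varepsilon}\to0$. Therefore
$$\limsup_N\varepsilon|\mu(s)|\le C\eta+C(1+s)M([s-\eta,s]).$$
Letting $\eta\to0$ proves the first part of (5). Integrating (7) over $[s,t]$ proves the second. ∎

Let $\bar D(t)=\operatorname{diag}(\mathbf 1_{t<\tau_i})$. Call $\Lambda:[0,\infty)\to\mathbb R^n$ *admissible* if it is locally bounded, continuous on $(0,\infty)$, and zero at $0$. For such $\Lambda$, define $\delta^\Lambda(t)=\delta^\Lambda(t;\theta)$ by
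$$\delta^\Lambda(t)=2\sum_i\Lambda_i(t\wedge\tau_i)\,v_i-\int_0^tV^\top\bar DV\delta^\Lambda\,ds.\tag{8}$$

**Lemma 4 (linear response).** There is a unique admissible $\Lambda$ with
$$\mathbb E_\nu\big[\bar D(t)V\delta^\Lambda(t)\big]=y\qquad\text{for all }t>0.\tag{9}$$
It depends linearly on $y$, the limit $\Lambda(0+)$ exists, and $|\delta^\Lambda(t)|\le C(1+t)$. For each $t>0$, we have $\operatorname{avg}|\delta_j(t)-\delta^\Lambda(t;\theta_j)|\to0$ and, for every $z$,
$$f_t(z)\to\mathbb E_\nu\big[\mathbf 1_{\bar\theta(t)\cdot v(z)>0}\ \delta^\Lambda(t)\cdot v(z)\big].\tag{10}$$

*Proof.* Put $\Lambda_N(t)=\int_0^t\mu$. By Lemma 3, every subsequence has a further subsequence that converges locally uniformly on $(0,\infty)$ to an admissible $\Lambda$. The limit has finite variation on bounded intervals, so $\Lambda(0+)$ exists.

The function $\delta^{\Lambda_N}$ solves $\dot\delta=-V^\top\bar DV\delta+2V^\top\bar D\mu$, so $|\delta^{\Lambda_N}|\le CU$. Grönwall's inequality in (8) shows that $\delta^{\Lambda_N}(t)\to\delta^\Lambda(t)$. For any $\eta>0$, this convergence is uniform outside the set where some $\tau_i\in(0,\eta)$. That set has measure at most $M([0,\eta])$. The bound on $\delta^\Lambda$ follows, as does $\operatorname{avg}|\delta^{\Lambda_N}(t)-\delta^\Lambda(t)|\to0$.

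Partition $[0,t]\subset[0,T]$ into intervals $I_k$. Where pair $j$ is regular, (6) shows that $\delta_j$ solves the equation of $\delta^{\Lambda_N}$ with error $o(1)(1+|\mu|)$. Elsewhere the error is at most $C_T(1+|\mu|)$. Hence
$$\operatorname{avg}|\delta_j(t)-\delta^{\Lambda_N}(t;\theta_j)|\le C_T\max_kM(I_k)+o(1).$$
Refining the partition proves the convergence of the $\delta_j$.

The $j$th term in (2) is bounded. When $|\bar\theta_j(t)\cdot v(z)|$ is bounded away from zero, it equals $\mathbf 1_{\bar\theta_j(t)\cdot v(z)>0}\,\delta_j\cdot v(z)+o(1)$. The point $\bar\theta(t)$ has a density. Also, $\delta^\Lambda(t;\theta)$ is continuous at every $\theta$ whose initial pre-activations are all nonzero, by Lemma 1(i). This proves (10) along the subsequence. Taking $z=z_i$ and using (5) gives (9).

For uniqueness, suppose that $\Lambda$ satisfies (9) with $y=0$, and put $J(t)=\int_0^t|\Lambda|\,(ds+dM)$. From (8),
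$$\mathbb E_\nu\big|\delta^\Lambda(t)-2V^\top\bar D(t)\Lambda(t)\big|\le CJ(t)+C\int_0^t\mathbb E_\nu|\delta^\Lambda|\,ds.$$
By Grönwall's inequality, the right side is at most $C_TJ(t)$ for $t\le T$. Since $\mathbb E_\nu[\bar DG\bar D]\succeq\pi_0\,\mathrm{Id}$, equation (9) gives $|\Lambda(t)|\le C_TJ(t)$. As $M$ has no atoms, Grönwall's inequality forces $\Lambda=0$. Uniqueness implies both linearity in $y$ and convergence of the whole sequence. ∎

### A.4 Confinement of a Single Neuron

The residual does not vanish in the long run, so a small force could conceivably carry a neuron far along the boundary of the convex hull. The next lemma excludes this.

**Lemma 5 (confinement).** Let $\Delta>0$. Suppose that an absolutely continuous path satisfies $\dot\theta(t)\in\operatorname{span}\{v_i:|v_i\cdot\theta(t)|\le\Delta\}$. Then its diameter is at most $C'\Delta$.

*Proof.* Allow only indices from a set $S$, and use induction on $|S|$. The empty case is trivial. Say that $i$ is *touched* when $|v_i\cdot\theta|\le\Delta$, and fix $s<t$. If some $i\in S$ is never touched on $[s,t]$, the induction hypothesis applies.

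Otherwise, fix $i\in S$. Apply the induction hypothesis between $s$ and the first time that $i$ is touched. This gives $|v_i\cdot\theta(s)|\le C'\Delta$. Using the last touching time gives the same bound at $t$. So $\theta(t)-\theta(s)$ lies in $\operatorname{span}\{v_i:i\in S\}$, and its inner products with these vectors are at most $C'\Delta$ in absolute value. Its norm is therefore at most $C'\Delta$. ∎

Let $\|q\|_*$ be the supremum of $\int_I|q|$ over intervals $I$ of length at most $1$ in the time range considered. If $\psi\ge0$ and $a\dot\psi\le-c\psi+|R|$ for $t\ge T$, with $a>0$, then variation of constants gives
$$\|\psi\|_*\le\frac{a\psi(T)+\|R\|_*}{c},\qquad a\psi(t)\le a\psi(T)e^{-c(t-T)/a}+\frac{\|R\|_*}{1-e^{-c/a}}.\tag{11}$$

**Lemma 6 (tracking the free flow).** Fix $B$, and suppose that $\|\mu\|_*\le B$ on $[0,T^*)$, where $T^*\le\infty$ may depend on $N$. Put $s_j^\pm(t)=\int_0^t(\alpha_j^\pm)^2$. For large $N$, throughout this interval,
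$$\alpha_j^\pm=1+o(1),\qquad|\theta_j^\pm(t)-\bar\theta_j(s_j^\pm(t))|\le C'Bh,\qquad|\delta_j|\le C'B.$$

*Proof.* Consider one neuron for as long as $\alpha\in[1/2,2]$, and use $s$ as time. Then $d\theta/ds=-g(\theta)+V^\top Dq$, where $q=\pm h\mu/\alpha$ and $\|q\|_*\le\Delta:=8Bh$. Put $\xi=\theta-\bar\theta$. By monotonicity of $g$, we always have $d|\xi|/ds\le C|q|$.

Let $s_*$ be the first time at which $\bar\rho\le L\Delta$, with $L$ chosen below. Call $s<s_*$ *interior* if its distance from every finite $\tau_i$ is at least $1$. At such a time, integrate Lemma 1(i) over $[s,s+1]$ for an active input, and over $[s-1,s]$ for an inactive one. This gives $|\bar u_i(s)|\ge cL\Delta$ for all $i$.

As long as $|\xi|<cL\Delta/2$, the activation patterns therefore agree at interior times, and
$$d\xi/ds=-V^\top\bar DV\xi+V^\top\bar Dq.$$
The forcing lies in the range of the positive semidefinite matrix $V^\top\bar DV$, so its effect decays exponentially. Hence $|\xi|$ grows by at most $C'\Delta$ on each of the at most $n+1$ intervals of interior times. The other times are covered by $2n$ unit intervals, on each of which it grows by at most $C\Delta$. The resulting bound $|\xi|\le C'\Delta$ does not depend on $L$. For a large constant $L$, continuity shows that it holds up to $s_*$.

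After $s_*$, use $d\rho(\theta)/ds\le-\rho(\theta)+C|q|$. By (11), $\rho(\theta)\le C'\Delta$ from then on. The neuron thus moves only along vectors $v_i$ with $0\le v_i\cdot\theta\le C'\Delta$, and the same is true of $\bar\theta$. Lemma 5 gives $|\xi|\le C'\Delta$ at all later times. In particular, $\theta$ is bounded and $\alpha=1+o(1)$, so $\alpha$ never leaves $[1/2,2]$.

For a pair, the bound $|d\bar\theta/ds|\le Ce^{-s}$ and (4) give
$$h|\delta|\le C'Bh+Ce^{-t/4}|s^+-s^-|,\qquad\big|\tfrac d{dt}(s^+-s^-)\big|\le h|\delta|.$$
Grönwall's inequality yields $|s^+-s^-|\le C'Bht$, and so $|\delta|\le C'B$. ∎

### A.5 Unbounded Time

For large $T$, put $\eta=\nu(\tau>T)+1/T$. Choose $\kappa>0$ with $\nu(\min_i|\bar u_i(T)|\le\kappa)<1/T$. Divide the pairs as follows.

- The group $J_i$ contains the pairs with $\bar u_i(T)>\kappa$ and $\bar u_k(T)<-\kappa$ for all $k\ne i$.
- Pairs with $\bar u_k(T)<-\kappa$ for all $k$ were inactive from the start. They never move and contribute nothing to $f_t$.
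- The remaining pairs are *bad*.

For large $N$, the bad fraction is at most $\eta$, and $\big||J_i|/N-\pi_i\big|\le2\eta$.

**Lemma 7 (the residual for all time).** There is a constant $B$ such that, for every sufficiently large $T$ and then all large $N$, we have $\|\mu\|_*\le B$ on $[0,\infty)$. For $t\ge T$, both neurons of each pair in $J_i$ have negative pre-activation at every input other than $i$. Moreover,
$$\limsup_{t\to\infty}\Big(|F-y|+\max_i\max_{j\in J_i}\big|v_i\cdot\delta_j-y_i/\pi_i\big|\Big)\le C'B\eta .$$

*Proof.* Lemma 3 and the exponential tail of $M$ give a constant $B_0$, independent of $T$, such that $\|\mu\|_*\le B_0$ on $[0,T]$ for large $N$. Set $B=B_0+4\sum_i|y_i|/\pi_0+2$.

Let $T^*>T$ be the first time at which one of two events occurs:

- the norm $\|\mu\|_*$ on $[0,T^*]$ reaches $B$;
- for some $i$, a neuron in $J_i$ whose output weight has the sign of $y_i$ reaches $v_i\cdot\theta=0$.

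We show that $T^*=\infty$.

*The equations decouple.* Lemma 6 applies before $T^*$. Since $\bar u_k$ is nonincreasing, on $[T,T^*)$ the neurons in $J_i$ have $v_k\cdot\theta\le-\kappa/2$ for $k\ne i$. Fix $i$ and assume that $y_i>0$. The other case follows by exchanging the signs. Put $Z^\pm=v_i\cdot\theta^\pm/h$. These quantities start above $\kappa/(2h)$, stay nonnegative, and satisfy
$$\dot Z^\pm=\mathbf 1_{Z^\pm>0}\ \chi\alpha^\pm\big(-\alpha^\pm Z^\pm\pm\mu_i\big).\tag{12}$$
Subtract the two equations, use (4), and sum over $J_i$. Treating the bad pairs by Lemma 2 gives
$$\varepsilon\dot\mu_i=\chi y_i-\chi(P_i+\varepsilon)\mu_i-R_i,\qquad\|R_i\|_*\le C'B\eta.\tag{13}$$
Here $P_i(t)$ is the number of active neurons in $J_i$ divided by $N$. All the positive neurons in $J_i$ are active, so $P_i\in[\pi_0/2,2]$. Terms that are $o(1)$ are absorbed into $C'B\eta$, here and below.

*The first event does not occur.* By (13), each of the functions
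$$\psi_1=(|\mu_i|-4y_i/\pi_0)_+,\qquad\psi_2=(y_i/3-\mu_i)_+$$
satisfies $\varepsilon\dot\psi\le-(\pi_0/2)\psi+|R_i|$. Also, $\varepsilon\psi(T)\to0$ by (5). So (11) gives
$$\|\psi_1\|_*+\|\psi_2\|_*+\sup\varepsilon|\mu_i|\le C'B\eta.\tag{14}$$
For small $\eta$, it follows that $\|\mu\|_*\le B-1$ on $[0,T^*)$.

*The second event does not occur.* Put $X=(y_i/6-Z^+)_+$, so that $X(T)=0$. When $X>0$, equation (12) gives
$$\dot X\le\chi\alpha^+(2Z^+-y_i/3+\psi_2)\le-X+4\psi_2 .$$
By (11) and (14), $X\le C'B\eta\le y_i/12$ for small $\eta$. Hence $Z^+\ge y_i/12$, and $T^*=\infty$.

*The long-run values.* Equation (12) gives $\dot Z^-\le-Z^-/4+4\psi_2$, so $\limsup_tZ^-\le C'B\eta$. By Lemma 6, each $Z^+$ is eventually at most $C'B$. The difference $Q$ of any two values $Z^+$ in $J_i$ then satisfies $\dot Q=-\chi Q+o(1)(1+|\mu|)$, so $\limsup_t|Q|=o(1)$.

Finally, $|F_i-y_i|\le C'B\eta$ by (14), and $F_i$ differs from $N^{-1}\sum_{J_i}(Z^+-Z^-)$ by at most $C'B\eta$. Since $v_i\cdot\delta=Z^+-Z^-$ and $\big||J_i|/N-\pi_i\big|\le2\eta$, the claim follows. ∎

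### A.6 Proof for Theorem 1

Part (i) follows from Lemmas 6 and 7, because $\eta\to0$ as $T\to\infty$.

After time $T$, only bad neurons can have two nonnegative pre-activations. This proves the first claim of (ii). Since $\alpha=1+o(1)$ and $\zeta\to0$,
$$\frac{\operatorname{Tr}H}{m\chi\beta_1^2}=\frac1{nm}\sum_{\rm neurons}\sum_iD_{ii}^2+o(1).$$
This tends to $1/2$ at time $0$, and it is at most $1/n+\eta+o(1)$ after time $T$. The second claim follows.

For (iii), the law of $\bar\theta(\infty)$ gives no mass to any line through the origin. For initially inactive neurons, this holds because $\nu$ has a density. For the others, it follows from Lemma 1(iii) and $\dim v_i^\perp=d\ge2$. The limiting law of orientations thus has no atoms. By compactness of the sphere, the mass of a cap tends to zero uniformly with its radius. By (i), weak convergence and a finite cover by caps, the same holds in $\operatorname{LIM}$ for the network. ∎

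### A.7 Proof for Theorem 2

By Lemmas 6 and 7, $|f_t(z)|\le C'B$ for all $t$ and $z$ when $N$ is large. By the reverse Fatou lemma, it suffices to prove the limits for almost every $z$.

(i) The first claim is in (5). As $t\downarrow0$, equation (8) gives $\delta^\Lambda(t)\to2V^\top\bar D(0)\Lambda(0+)$. The right side of (10) therefore tends to $2\sum_ik(z,z_i)\Lambda_i(0+)$. By (9), this function interpolates the data, so it is $f^{\rm NTK}$.

(ii) Let $z\notin\{z_1,\dots,z_n\}$. By Lemma 1(iii), $\bar\theta(\infty)\cdot v(z)\ne0$ almost everywhere on $\Omega_i$. After time $T$, a pair in $J_i$ moves only along $v_i$. Hence
$$\delta_j(t)=\Pi_i\delta_j(T)+\big(v_i\cdot\delta_j(t)\big)v_i/\chi .$$
Lemma 4 gives the limit of the first term, and Lemma 7 controls the second. By (8), $\Pi_i\delta^\Lambda(T)=\Pi_i\delta^\Lambda(\tau)$ on $\Omega_i\cap\{\tau\le T\}$.

Now evaluate (2) as in the proof of (10), using Theorem 1(i) to determine the signs at $z$. Bad pairs contribute at most $C'B\eta$. Let $t$, $N$ and $T$ tend to infinity in this order. The last limit is justified because $|\delta^\Lambda(\tau)|\le C(1+\tau)$ is integrable. We obtain $\operatorname{LIM}|f_t(z)-f_\infty(z)|=0$, where
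$$f_\infty(z)=\sum_i\mathbb E_\nu\Big[\mathbf 1_{\Omega_i}\mathbf 1_{\bar\theta(\infty)\cdot v(z)>0}\Big(\frac{y_i}{\chi\pi_i}v_i+\Pi_i\delta^\Lambda(\tau)\Big)\cdot v(z)\Big].\tag{15}$$
By Lemma 4, this is a linear function of $y\in\mathbb R^n$. Its coefficients are the functions $W_i$.

(iii) We have $|\Pi_iv(z)|\le|v(z)-v_i|\le2r$. The constants in Lemmas 1 and 4 do not depend on $r$, so the terms with $\Pi_i$ in (15) total at most $Cr$. Also, $v_i\cdot v(z)/\chi\to1$.

On $\Omega_i$ we have $\bar u_i(\infty)=0>\bar u_k(\infty)$ for $k\ne i$. So, up to a null set, $\Omega_i$ consists of the initially active $\theta$ for which $i$ maximizes $\omega(\infty)\cdot z_i$. On this set, $\bar\theta(\infty)\cdot v(z)=\omega(\infty)\cdot(z-z_i)$. By (3), $|\omega(\infty)-\omega(0)|\le2nr^2$. Dominated convergence and $\pi_i\ge\pi_0$ give $W_i\to W_i^0$. ∎

### A.8 Proof for Theorem 3

In this subsection, $C$ and $c$ are absolute constants.

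**Part (i).** Fix the inputs and an even integer $l>q$. Let $P_l$ project onto the spherical harmonics of degree $l$. Their dimension $n_l$ satisfies $n_l\sim d^l/l!$ as $d\to\infty$.

The law of $P_lf^*$ is rotation invariant, so by irreducibility its second-moment operator is $\|P_lf^*\|^2/n_l$ times the identity. By Theorem 2(ii), $P_lf_\infty$ lies in a space of dimension at most $n$ that does not depend on $e$. Therefore
$$\mathbb E_e\|f_\infty-f^*\|^2\ge\|P_lf^*\|^2\,(1-n/n_l).$$

The even part of $f^*_{\rm leak}$ is $\frac14|\sqrt d\,e\cdot z|$. The variable $\sqrt d\,e\cdot z$ converges with all moments to a standard Gaussian $\xi$, so its orthonormal polynomials converge to the normalized Hermite polynomials. Hence
$$\|P_lf^*\|^2\to\frac{\big(\mathbb E[|\xi|\,\mathrm{He}_l(\xi)]\big)^2}{16\,l!}.$$
Integration by parts gives $\mathbb E[|\xi|\,\mathrm{He}_l(\xi)]=\sqrt{2/\pi}\,\mathrm{He}_{l-2}(0)\ne0$. Since $n/n_l\to0$, the claim follows.

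**Part (ii), upper bound.** The kernel $k$ has feature map $z\mapsto\mathbf 1_{\omega\cdot z+b>0}\,v(z)\in L^2(\nu;\mathbb R^{d+1})$, and $k(z,z)\le2$. Integrating over $b$ and using $\mathbb E\,\omega\omega^\top=\mathrm{Id}/(d+2)$ gives
$$\mathbb E_\nu\big[(\omega\cdot e)\,\mathbf 1_{\omega\cdot z+b>0}\big]=\frac{e\cdot z}{2(d+2)}.$$
Representing $f^*_{\rm lin}$ through the last feature coordinate shows that its squared kernel norm is at most $A^2:=4d(d+2)\le8d^2$.

The function $f^{\rm NTK}$ is an orthogonal projection of $f^*$. So $f^{\rm NTK}-f^*$ lies in the kernel ball of radius $A$ and vanishes on the sample. This ball has Rademacher complexity at most $A\sqrt{2/n}$, and squaring is $2\sqrt2A$-Lipschitz on the values of its functions. Symmetrization and contraction give $\mathcal E_0\le8A^2/\sqrt n\le64d^2/\sqrt n$.

**Part (ii), lower bound.** Put $\ell=\log n$. We may assume that $\ell^2\le d/C_0$. By Theorem 2(iii) and Fatou's lemma, it suffices to prove the bound for $f^0=\sum_iy_iW_i^0$ with a smaller constant.

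Let $Q(s)=\mathbb P(z\cdot e>s)$ and $\Psi(s)=\mathbb E[(z\cdot e)\mathbf 1_{z\cdot e>s}]\ge0$. The standard cap bound is $Q(s)\le e^{-ds^2/2}$ for $s\ge0$. For $\hat\omega=\omega/|\omega|$, put $S=\max_k\hat\omega\cdot z_k$. Averaging over $e$ and then over $z$ gives
$$\mathbb E_e\langle f^0,f^*\rangle=\sum_i\mathbb E_z\big[W_i^0(z)\,z\cdot z_i\big]=\sum_i\mathbb E_\nu\big[S\,\Psi(S)\ \big|\ \Omega_i^0\big].\tag{16}$$

Put $S_0=\sqrt{24\ell/d}$. Call $\omega$ *typical* if $S\le S_0$ and $Q(S)\le12\ell/n$. For typical $\omega$ we have $\Psi(S)\le S_0Q(S)+Q(S_0)$. So typical directions contribute at most $288\ell^2/d+n^{-11}$ to (16).

A fixed $\omega$ is atypical with probability at most $2n^{-11}$ over the inputs. By Markov's inequality, the atypical set has measure at most $2n^{-10}$ with probability at least $1-1/n$.

With probability at least $1-n^2e^{-d/8}\ge1-C/d$, all distinct inputs satisfy $z_i\cdot z_k\le1/2$. Assume this, and generate $\hat\omega$ by normalizing a standard Gaussian vector $\xi z_i+\xi_\perp$, with $\xi_\perp\perp z_i$. Consider the events
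$$\xi>4\sqrt\ell,\qquad\max_k\xi_\perp\cdot z_k\le2\sqrt\ell,\qquad b>0.$$
They are independent, have probabilities at least $cn^{-9}$, $1/2$ and $1/2$, and together imply $\Omega_i^0$. Thus $\nu(\Omega_i^0)\ge cn^{-9}$. The sets $\Omega_i^0$ are disjoint, so atypical directions contribute at most $C/n$ to (16).

Since $n\ge d$, the quantity (16) is at most $C\ell^2/d$ with probability at least $1-C/d$. On that event use $\|f^0-f^*\|^2\ge1-2\langle f^0,f^*\rangle$, and on its complement use nonnegativity. This proves the claim.

**Part (iii).** Again it suffices to treat $f^0$. Fix $z$ and $e$ on the circle. Let $A',A,B,B'$ be four consecutive gaps among the points $z,z_1,\dots,z_n$, with $z$ between $A$ and $B$.

Only the two neighbors of $z$ have nonzero weight. Their Voronoi cells have lengths $(A'+A+B)/2$ and $(A+B+B')/2$, and inserting $z$ removes lengths $B/2$ and $A/2$ from them. As $n\to\infty$, these cells shrink in probability. The density on each cell then becomes uniform, and both labels tend to $f^*(z)$. Since the weights lie in $[0,1]$,
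$$\mathbb Ef^0(z)=f^*(z)\,\mathbb E\Big[\frac B{A'+A+B}+\frac A{A+B+B'}\Big]+o(1),$$
where the expectation is over the inputs and $o(1)$ now refers to $n\to\infty$. The gaps are exchangeable, so each fraction has mean $1/3$. Thus $\mathbb Ef^0(z)\to\frac23f^*(z)$. Jensen's inequality and Fatou's lemma give $\liminf_n\mathbb E\|f^0-f^*\|^2\ge1/9$. ∎

### A.9 Proof for Proposition 1

By Hoeffding's inequality, with probability at least $1-2e^{-n/8}$ there are at least $d+1$ labels of each sign. Almost surely, the inputs of each sign then affinely span $\mathbb R^d$.

Let $o_{ij}$ be the output of neuron $j$ at $x_i$. Let $m_+$ be the number of neurons with $a_j\ge0$, and put $m_-=m-m_+$. Then
$$2n(R_S+R_1)=\sum_i\Big[\Big(y_i-\sum_jo_{ij}\Big)^2+\gamma\sum_jo_{ij}^2\Big].$$
Each bracket is strictly convex in $(o_{ij})_j$. Suppose that $y_i>0$. Under the sign constraints, the unique minimizer has $o_{ij}=y_i/(m_++\gamma)$ for the $m_+$ nonnegative neurons and $o_{ij}=0$ for the others. Its value is $\gamma y_i^2/(m_++\gamma)$. The case $y_i<0$ is symmetric.

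Scaled copies of the two teacher neurons attain all these minima at once, so every global minimizer has these outputs for its values of $m_\pm$. An even split gives loss $O(1/m)$, so both $m_+$ and $m_-$ tend to infinity. An affine function is determined by its values on an affinely spanning set. Hence each neuron is a scaled copy of a teacher neuron, and
$$f=\frac{m_+}{m_++\gamma}\,\sigma(f^*)-\frac{m_-}{m_-+\gamma}\,\sigma(-f^*).$$
This converges uniformly to $f^*$. ∎
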